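# On Shortest Trajectories in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A curve fed into a deep random network with large weights comes out exponentially longer. We ask whether this is forced by the endpoints of the curve, or whether another route between the same two inputs avoids it. For hard tanh networks with zero biases and weight scale above an absolute constant, the answer depends on the ratio of input dimension to width.

1. *In high input dimension, the growth can be avoided entirely.* Suppose the input dimension is at least the width $k$, or slightly below it. With high probability, two given inputs are joined by a trajectory on which every neuron transitions at most twice and whose image in every hidden layer has length at most $3\sqrt k$. This holds up to depths exponential in $k$.
2. *In low input dimension, it cannot.* All trajectories between well separated inputs grow exponentially, including those chosen with knowledge of the weights.
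3. *Short and long trajectories lie side by side.* When the input dimension is much larger than the width, a small relative perturbation of the straight line removes all of its exponential growth.

## 1 Introduction

A standard way to probe a deep network is to move its input along a curve and watch the hidden layers respond. Raghu et al. (2017) made this quantitative through *trajectory length* and *neuron transitions*. For a random hard tanh network of width $k$, weight scale $\sigma$ and zero biases, they showed that the expected length grows by a factor of order at least $\sqrt{\min(\sigma,k)}$ per layer. Poole et al. (2016) found exponential growth throughout the chaotic phase of mean field theory.

Later work examined when this growth occurs. Price and Tanner (2019) extended the lower bounds to sparse ReLU networks. For ReLU networks at the usual initialization, Hanin and Rolnick (2019) proved that the expected number of transitions is only linear in the number of neurons, and Hanin et al. (2022) proved that expected length does not grow.

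In all of these results the trajectory is chosen before the weights are drawn. They therefore do not say how far apart the network has moved the two *endpoints*, which is a question about the best trajectory between them. Gaines and Bi (2026) take such a minimum when they study the adjacency graph of the linear regions of a ReLU network. Their bound on its diameter, $(k+1)^n$ at depth $n$, is still exponential.

A separate line of work asks whether two inputs with the same label can be joined without changing the label. Fawzi et al. (2017) found such paths in trained networks, and Vrabel et al. (2024) conjectured that they exist in random networks of high input dimension. Nguyen et al. (2018) proved that they exist for full rank networks of nonincreasing width whose activation is a bijection of $\mathbb R$. Le and Phung (2019) allow saturating activations under extra conditions on the weights, such as nonnegativity. These theorems do not bound the length of the path or its number of transitions.

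**Our contributions: shortcuts and their limits.** We study the best trajectory in the regime where fixed trajectories grow exponentially.

1. *Shortcuts.* For input dimension $m\ge(1-c)k$, we construct trajectories whose length in each layer and transitions per neuron are bounded independently of depth and weight scale (Theorem 2). We know of no earlier subexponential bound in this regime.
2. *A lower bound for all trajectories.* For small $m$, exponential growth holds for all trajectories simultaneously (Theorem 3). In particular, the dimension requirement of Theorem 2 is necessary up to a constant factor.
3. *Consequences.* Trajectory length is unstable under small changes of trajectory, and inputs with the same predicted label are joined within their decision region (Section 3).

Our starting point is the layerwise lifting of Nguyen et al. (2018), which we adapt in Theorem 1. Lifting fails at a fixed weight scale, and the main new step is a way around this failure. It uses Gordon's comparison theorem and two devices from discrepancy theory: estimating the Gaussian measure of an intersection of slabs (Gluskin, 1989), and projecting a Gaussian vector onto that intersection (Rothvoss, 2017). The lower bound combines uniform hyperplane tessellation, in the spirit of Plan and Vershynin (2014), with a count of linear pieces as in Bora et al. (2017).

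## 2 Shortest Trajectories

Let $\phi(t)=\max(-1,\min(1,t))$. A network with $n$ hidden layers of width $k$ computes

$$z_0(x)=x\in\mathbb R^m,\qquad h_j(x)=W_jz_{j-1}(x)+b_j,\qquad z_j(x)=\phi(h_j(x)).$$

Its output is $F(x)=h_{n+1}(x)\in\mathbb R^{n_{\rm out}}$. In a *random network*, the weights are independent $\mathcal N(0,\sigma^2/k)$ and the biases are zero. We write $Q=[-1,1]^k$, $\|\cdot\|$ for the Euclidean norm, and $l(\cdot)$ for arc length. A trajectory is a continuous curve $x(t)$, $t\in[0,1]$, in input space.

**Definition:** A neuron with preactivation $h$ has *state* $+1$ if $h>1$, state $-1$ if $h<-1$, and state $0$ otherwise. It is *saturated* if its state is nonzero. Its number of *transitions* along a trajectory is the total variation of its state.

**Definition:** A *shortcut* from $x$ to $x'$ is a polygonal trajectory on which every hidden neuron transitions at most twice, and the output moves monotonically along the segment from $F(x)$ to $F(x')$.

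The number two cannot be lowered. A neuron with state $+1$ at $x$ and $-1$ at $x'$ transitions at least twice on every trajectory between them.

### 2.1 Shortcuts in the Large Weight Limit

The basic idea is to bring the layers out of saturation one at a time, starting from the input, while the deeper layers stay fixed.

**Theorem 1.** *(Shortcuts in Expanding Networks.)* Consider any network, with arbitrary biases, in which $W_1$ has rank $k$ and $Q\subset W_j\operatorname{int}(Q)+b_j$ for $2\le j\le n$. Then every two inputs are joined by a shortcut with at most $2n+1$ segments.

Suppose $m\ge k$, the architecture and biases are fixed, and the weights are Gaussian with $\sigma\to\infty$. Then the hypothesis holds with probability tending to one, because $W_j^{-1}(Q-b_j)$ shrinks to the origin. This is the limit in which Raghu et al. find that transitions multiply by order $\sqrt k$ per layer.

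### 2.2 Shortcuts at a Fixed Weight Scale

At fixed $\sigma$ and large width, Theorem 1 does not apply. The least singular value of a square layer is of order $\sigma/k$, so $W_jQ$ lies in a slab of width of order $\sigma/\sqrt k$. Almost all of $Q$ is then out of reach. Our main result is that shortcuts exist nonetheless.

**Theorem 2.** *(Shortcuts in Random Networks.)* There are absolute constants $c,C,\sigma_0>0$ with the following property. Let $\sigma\ge\sigma_0$, $m\ge(1-c)k$ and $n_{\rm out}\le ck$. Fix inputs $x,x'$ of norm at least $\sqrt k/2$. With probability at least $1-Cne^{-ck}$, the random network has a shortcut $x(t)$ from $x$ to $x'$, with at most $4n+1$ segments, such that

$$l\big(z_j(x(t))\big)\le 3\sqrt k\qquad\text{for all }1\le j\le n .$$

We outline the argument here and give the proof in the Appendix.

Fix a small constant $s$. On a subspace of dimension $(1-s/4)k$, each weight matrix expands every vector by a large factor. Once the first $j-1$ layers are unsaturated, we can therefore steer layer $j$ with that many degrees of freedom.

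This is too few to prescribe all $k$ preactivations, so we leave $sk$ neurons of layer $j$ saturated. Each of them imposes an inequality in place of an equation. For a Gaussian system an inequality costs half a dimension, so the total cost is $(1-s/2)k$, which we can afford.

A second move releases these $sk$ neurons and shrinks the rest of the layer, while keeping $z_{j+1}$ fixed. This is possible because layer $j+1$ is still almost fully saturated, so fixing it costs only about $k/2$ dimensions.

Throughout, all earlier layers must stay unsaturated, which adds up to $kn$ constraints. Because of the expansion, these constraints weaken geometrically with the distance from layer $j$. Their total effect is therefore independent of depth.

### 2.3 Low Input Dimension

With few input directions, no choice of route helps.

**Theorem 3.** *(Growth of All Trajectories.)* Let $m\le k$ and $2\le d\le n$, and suppose that

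$$\Lambda:=\min\Big\{\sigma,\ \frac{k}{md\log(2ek/m)}\Big\}\ge10^6 .$$

With probability at least $1-1/k$, the random network has the following property. Every trajectory whose endpoints have norm at least $\sqrt k/2$ and make an angle of at least $1/10$ satisfies

**(a)** $\displaystyle l\big(z_d(x(t))\big)\ge\frac{\sqrt k}{10}\Big(\frac{\sqrt\Lambda}{100}\Big)^{d-1}$;

**(b)** the neurons of layer $d$ make at least $\displaystyle \frac{k}{150}\Big(\frac{\sqrt\Lambda}{100}\Big)^{d-2}$ transitions in total.

When $\Lambda=\sigma$, the growth factor agrees up to a constant with the one that Raghu et al. obtain in expectation for a fixed trajectory.

We may assume $\sigma_0\ge10^9$. For $d=3$ and $\Lambda\ge10^9$, part (b) gives more than $2k$ transitions, which rules out a shortcut. So let $\sigma\ge\sigma_0$, $3\le n\le e^{ck/2}$ and $n_{\rm out}\le ck$, and fix two endpoints as in Theorem 3. With high probability, a shortcut exists if $m\ge(1-c)k$, and none exists if $m\le c'k$, for another absolute constant $c'>0$.

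## 3 Insights from Shortcuts

### 3.1 Trajectory Length and the Choice of Trajectory

Trajectory length is usually measured on a line or circular arc between two datapoints. These curves lie in a plane, so Theorem 3 applies to them whatever the input dimension. Both behaviors therefore occur in the same network.

**Corollary 1.** *(Long and Short Trajectories Side by Side.)* In the setting of Theorem 2, let $x,x'$ make an angle of at least $1/10$, and fix a two dimensional subspace containing them. Suppose $2\le n\le k/(2\sigma\log(ek))$. With probability at least $1-Cne^{-ck}-1/k$:

**(a)** Every trajectory from $x$ to $x'$ in that subspace has length at least $\frac{\sqrt k}{10}(\sqrt\sigma/100)^{n-1}$ in layer $n$.

**(b)** If $m\ge4k$, the shortcut of Theorem 2 can be chosen so that, for all $t$,

$$\big\|x(t)-\big((1-t)x+tx'\big)\big\|\le24\sqrt{k/m}\,\max(\|x\|,\|x'\|).$$

An exponentially long image of the straight line thus need not mean that the endpoints are far apart, either in the metric induced by the network or in the number of activation boundaries that separate them.

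### 3.2 Shortcuts and Decision Regions

The outputs with a given strictly largest coordinate form a convex set. A shortcut between two inputs of the same predicted class therefore stays in that class. A union bound over pairs gives the following.

**Corollary 2.** *(Connectivity of Classes.)* In the setting of Theorem 2, fix at most $e^{ck/4}$ inputs of norm at least $\sqrt k/2$. With probability at least $1-Cne^{-ck/2}$, any two of them with the same predicted class are joined by a shortcut inside the decision region of that class.

## 4 Discussion

In random hard tanh networks, whether exponential growth can be avoided depends on the number of input directions. With few directions, all routes are long. With about as many directions as neurons per layer, there is a route whose cost per layer does not depend on depth.

The results have three limitations. First, our constant $\sigma_0$ is very large, and we do not know whether Theorem 2 holds for every $\sigma>1$. Second, Theorem 2 uses the region around the origin in which no neuron is saturated, so it requires zero biases. General biases are covered only by Theorem 1. Third, the range $c'k<m<(1-c)k$ remains open, and Theorem 3 gives exponential growth only up to depth of order $k/(m\log(2ek/m))$. It would be interesting to know whether there is a sharp threshold in $m/k$, and whether shortcuts survive training.

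# Appendix

## A Proofs from Section 2.1

**Observation 1.** Suppose $h_1,\dots,h_{j-1}$ lie in $Q$ at both ends of an input segment. Then they lie in $Q$ along the whole segment, and $h_1,\dots,h_j$ are affine along it. This follows by induction on the layer, since $Q$ is convex and $\phi$ is the identity on $Q$.

**Proof of Theorem 1.** Put $\zeta_j=z_j(x)$ and $p_0=x$. Applying the hypothesis backwards from layer $j$ gives an input $p_j$ with $h_j(p_j)=\zeta_j$ and $h_i(p_j)\in\operatorname{int}Q$ for $i<j$.

On $[p_{j-1},p_j]$, Observation 1 shows that the layers before $j$ stay in state $0$, and that $h_j$ moves affinely from $h_j(x)$ to $\phi(h_j(x))$. Hence $z_j$ is constant, as are all deeper layers and the output. Each saturated neuron of layer $j$ transitions once, to state $0$.

So along $p_0,\dots,p_n$ the output is constant, and every neuron transitions at most once and ends in state $0$. Build $p_0',\dots,p_n'$ from $x'$ in the same way. On $[p_n,p_n']$ there are no transitions and $F$ is affine. Thus $p_0,\dots,p_n,p_n',\dots,p_0'$ is a shortcut. ∎

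## B Proofs from Section 2.2

### B.1 Notation and Preliminary Results

Below, $g,g'$ are independent standard Gaussian vectors, and $G$ is a matrix with independent standard Gaussian entries. We use four known results.

- *Gaussian concentration.* If $f$ is 1-Lipschitz, each of the events $f(g)\ge\mathbb Ef+t$ and $f(g)\le\mathbb Ef-t$ has probability at most $e^{-t^2/2}$.
- *Singular values* (Davidson and Szarek, 2001). If $G$ is $a\times b$ with $a\ge b$, its singular values lie in $[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$.
- *Šidák's inequality* (1967). For linear functionals $f_i$, $\ \mathbb P(\max_i|f_i(g)|\le M)\ge\prod_i\mathbb P(|f_i(g)|\le M)$.
- *Gordon's min-max theorem* (Gordon, 1988; in this form, Thrampoulidis et al., 2014, Theorem II.1(i)). For a compact set $K$, a compact set $Y$ of unit vectors, and $\tau\in\mathbb R$,
$$\mathbb P\Big(\min_{y\in Y}\max_{v\in K}\langle y,Gv\rangle<\tau\Big)\le2\,\mathbb P\Big(\min_{y\in Y}\max_{v\in K}\big[\langle g,v\rangle+\|v\|\langle g',y\rangle\big]\le\tau\Big).$$

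*Admissible seminorms.* A seminorm $N(v)=\max_f|f(v)|$ on a Euclidean space is *admissible* if its finitely many linear functionals $f$ can be divided into groups $i=0,1,2,\dots$, where group $i$ has at most $2k$ members, each of norm at most $2^{-i}$. Restriction to a subspace preserves admissibility.

*Coordinate cones.* A *coordinate cone* is a product, in any order, of $\nu_0$ copies of $\{0\}$ and $\nu_1$ half-lines $\pm[0,\infty)$, with $\nu_0+\nu_1\ge1$. Its *cost* is $\nu_0+\nu_1/2$.

**Lemma 1.** *(Measure of an Intersection of Slabs.)* If $N$ is admissible and $M\ge2$, then $\mathbb P(N(g)\le M)\ge\exp(-16ke^{-M^2/2})$.

*Proof.* For $f$ in group $i$, we have $\mathbb P(|f(g)|>M)\le2e^{-4^iM^2/2}\le1/2$. Apply Šidák's inequality and the bound $1-t\ge e^{-2t}$ on $[0,1/2]$. The probability is at least $\exp(-8k\sum_ie^{-4^iM^2/2})$, and the sum is at most $2e^{-M^2/2}$. ∎

**Lemma 2.** *(Small Solutions of Gaussian Systems.)* Let $\eta\ge1/\sqrt k$ and $M\ge2$ satisfy $16e^{-M^2/2}\le\eta^2/2$. Let $U$ be a Euclidean space with $0.9k\le\dim U\le k$, and let $N$ be an admissible seminorm on $U$. Let $\Gamma$ be a coordinate cone of cost $\nu$, where

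$$\sqrt{\dim U}-\sqrt\nu\ge\Delta\sqrt k,\qquad\Delta\ge10\eta .$$

Let $W:U\to\mathbb R^{\nu_0+\nu_1}$ have independent $\mathcal N(0,\sigma^2/k)$ entries in an orthonormal basis. With probability at least $1-8e^{-\eta^2k/2}$, for *every* vector $\xi$ there is $v\in U$ with

$$Wv\in\xi+\Gamma,\qquad\|v\|\le\frac{8\|\xi\|}{\Delta\sigma},\qquad N(v)\le\frac{4M\|\xi\|}{\Delta\sigma\sqrt k}.$$

*Proof.* Write $W=\sigma G/\sqrt k$, $K_0=\{N\le M\}$ and $K=K_0\cap\{\|v\|\le2\sqrt k\}$. The dual cone $\Gamma^*=\{y:\langle y,\gamma\rangle\ge0\text{ for all }\gamma\in\Gamma\}$ is a product of $\nu_0$ lines and $\nu_1$ half-lines. Let $Y$ be its set of unit vectors, and let $\Pi$ be the nearest point projection onto $\Gamma^*$. Then $\mathbb E\|\Pi(-g')\|^2=\nu$, and $\langle g',y\rangle\ge-\|\Pi(-g')\|$ for all $y\in Y$.

By Lemma 1, the 1-Lipschitz function $\operatorname{dist}(g,K_0)$ vanishes with probability at least $e^{-\eta^2k/2}$. By concentration, its mean is therefore at most $\eta\sqrt k$. Also $\sqrt{\dim U}-1\le\mathbb E\|g\|\le\sqrt k$ and $\eta\le\Delta/10\le0.1$. So with probability at least $1-4e^{-\eta^2k/2}$,

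$$\sqrt{\dim U}-2\eta\sqrt k\le\|g\|\le2\sqrt k,\qquad\operatorname{dist}(g,K_0)\le2\eta\sqrt k,\qquad\|\Pi(-g')\|\le\sqrt\nu+\eta\sqrt k .$$

On this event, let $v$ be the point of $K_0$ nearest to $g$. Since $K_0$ is convex and contains $0$, we have $\langle g,v\rangle\ge\|v\|^2$. Hence $\|v\|\le\|g\|$ and $v\in K$. Moreover $\|v\|\ge\sqrt{\dim U}-4\eta\sqrt k>\sqrt k/2$. For every $y\in Y$,

$$\langle g,v\rangle+\|v\|\langle g',y\rangle\ge\|v\|\big(\|v\|-\sqrt\nu-\eta\sqrt k\big)\ge\|v\|(\Delta-5\eta)\sqrt k>\Delta k/4 .$$

By Gordon's theorem, $\min_{y\in Y}\max_{v\in K}\langle y,Gv\rangle\ge\Delta k/4$ with probability at least $1-8e^{-\eta^2k/2}$. Assume that this holds.

The set $GK-\Gamma$ is closed and convex. If $u$ lies outside it, some unit vector $y$ satisfies $\langle y,u\rangle>\sup_{v\in K,\gamma\in\Gamma}\langle y,Gv-\gamma\rangle$. Finiteness of the supremum forces $y\in Y$, so $\|u\|>\Delta k/4$. Thus $GK-\Gamma$ contains the closed ball of radius $\Delta k/4$.

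For $\xi\ne0$, choose $v_0\in K$ with $Gv_0\in\frac{\Delta k}{4}\frac{\xi}{\|\xi\|}+\Gamma$, and take $v=\frac{4\|\xi\|}{\Delta\sigma\sqrt k}v_0$. For $\xi=0$, take $v=0$. ∎

### B.2 Proof of Theorem 2

**Constants.** For $s>0$, put $\eta=s/100$ and $M=s^{-1/4}$. Fix $s\le1/100$ so small that

$$16e^{-M^2/2}\le\eta^2/2,\qquad29000M\sqrt{2s}\le\tfrac12,\qquad58000\sqrt{2s}\le\tfrac1{16}.$$

Then fix $\sigma_0\ge10^9$ so large that

$$\frac{160}{s\sigma_0}\le\frac1{16},\qquad\frac{80M}{s\sigma_0}\le\frac12 .$$

By enlarging $C$, we may assume that $k$ exceeds any given absolute constant. Put

$$r=\lceil sk\rceil,\qquad\rho=\sqrt{r/k}\in[\sqrt s,\sqrt{2s}],\qquad D=\lceil(1-s/4)k\rceil .$$

Taking $c\le s/4$ ensures $m\ge D$ and $n_{\rm out}\le r$.

**Typical layers.** Fix a $D$-dimensional subspace $V_0\subset\mathbb R^m$. Let $L_j=W_j\cdots W_1$, with $L_0$ the identity, and let $V_j=L_jV_0$. Put $\zeta_j=z_j(x)$, and let $I_j$ be the set of neurons of layer $j$ that are saturated at $x$. For $1\le j\le n$, let $E_j$ be the event that

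- (a) $2\|v\|\le\|W_jv\|\le3\sigma\|v\|$ for all $v\in V_{j-1}$;
- (b) $|I_j|\ge0.99k$.

Let $E_{n+1}$ be the event that $\|W_{n+1}\|_{\rm op}\le3\sigma$ and $\|F(x)\|\le2\sigma\sqrt r$.

Condition on $W_1,\dots,W_{j-1}$ satisfying $E_1,\dots,E_{j-1}$. We claim that $E_j$ fails with probability at most $Ce^{-ck}$.

For (a), use the singular value bound with $t=s\sqrt k/20$ and $\sqrt D\le(1-s/9)\sqrt k$. It places the singular values of $W_j|_{V_{j-1}}$ in $[s\sigma/20,3\sigma]$, and $s\sigma/20\ge2$.

For (b), we have $\|\zeta_{j-1}\|\ge\sqrt k/2$. The coordinates of $h_j(x)$ are therefore independent centered Gaussians with standard deviation at least $\sigma/2$. Each is unsaturated with probability at most $2/\sigma$, and Hoeffding's inequality applies.

For $E_{n+1}$, use the singular value bound and concentration. The vector $F(x)$ has at most $r$ independent centered Gaussian coordinates, each of variance at most $\sigma^2$.

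**Constraints from earlier layers.** On $E_1\cap\dots\cap E_j$ with $j\le n$, each $v\in V_j$ equals $L_ju$ for a unique $u\in V_0$. Define

$$N_j(v)=\max_{1\le i\le j}\|L_iu\|_\infty,\qquad N_0=0 .$$

By (a), each coordinate of $L_iu$ is a linear functional of $v$ of norm at most $2^{-(j-i)}$. So $N_j$ is admissible, with only $k$ functionals in each group. If $N_j(L_ju)\le1$, then $h_i(u)=L_iu$ for all $i\le j+1$.

**Targets.** Let $S_j$ consist of the first $r$ elements of $I_j$. For $I\subset I_j$, let

$$R_j(I)=\{h:\ h_a=\zeta_{j,a}\text{ for }a\notin I,\quad\zeta_{j,a}h_a\ge2\text{ for }a\in I\}.$$

We have $\phi=\zeta_j$ on this set. It is a coordinate cone of cost $k-|I|/2$, translated to an apex of norm at most $2\sqrt k$. Write $R_j=R_j(I_j)$ and $R_{n+1}=\{F(x)\}$.

For each $1\le j\le n$ we construct $p_j,q_j\in V_0$ with the following properties.

1. At $p_j$, all preactivations in layers before $j$ lie in $[-\frac12,\frac12]$. Also $h_j(p_j)\in R_j(S_j)$ and $\|L_{j-1}p_j\|\le\sqrt k/16$.
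2. At $q_j$, the vector $h_j$ agrees with $\zeta_j$ on $S_j$, and all other preactivations in layers up to $j$ lie in $[-\frac12,\frac12]$. Also $h_{j+1}(q_j)\in R_{j+1}$ and $\|L_jq_j\|\le\sqrt k/16$.

This takes three applications of Lemma 2.

**The point $p_j$.** Condition on $W_1,\dots,W_{j-1}$ and on $h_j(x)=W_j\zeta_{j-1}$, assuming $E_1,\dots,E_{j-1}$ and part (b) of $E_j$. This determines $R_j(S_j)$ and the space $U=V_{j-1}\cap\zeta_{j-1}^\perp$. Since $U\perp\zeta_{j-1}$, the restriction $W_j|_U$ still has independent $\mathcal N(0,\sigma^2/k)$ entries. For large $k$,

$$\sqrt{\dim U}-\sqrt{k-r/2}\ \ge\ \frac{D-1-k+r/2}{2\sqrt k}\ \ge\ \frac{sk/4-1}{2\sqrt k}\ \ge\ \frac s{10}\sqrt k .$$

Lemma 2, with $N=N_{j-1}$ and $\Delta=s/10$, gives $v\in U$ such that

$$W_jv\in R_j(S_j),\qquad\|v\|\le\frac{160\sqrt k}{s\sigma},\qquad N_{j-1}(v)\le\frac{80M}{s\sigma}.$$

Define $p_j\in V_0$ by $L_{j-1}p_j=v$. Property 1 follows from the choice of $\sigma_0$.

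**The point $q_j$: placing $S_j$ at threshold.** Condition as above, and also on the rows of $W_j$ outside $S_j$. Assume that each of these rows has norm at most $3\sigma$ as a functional on $V_{j-1}$, which is implied by $E_j$. Then

$$N(v)=\max\Big\{N_{j-1}(v),\ \max_{a\notin S_j}\frac{|(W_jv)_a|}{3\sigma}\Big\}$$

is admissible on $U$. The rows in $S_j$, restricted to $U$, retain their independent Gaussian law. Apply Lemma 2 to these rows, with $\Gamma=\{0\}^r$, $\Delta=1/10$ and $\xi=\zeta_j|_{S_j}$, which has norm $\rho\sqrt k$.

We obtain $v'\in U$ with $\|v'\|\le80\rho\sqrt k/\sigma$ and $N(v')\le40M\rho/\sigma$. On $E_j$, the vector $y=W_jv'\in V_j$ satisfies

$$y|_{S_j}=\zeta_j|_{S_j},\qquad\|y\|\le240\rho\sqrt k,\qquad\max_{a\notin S_j}|y_a|\le120M\rho,\qquad N_{j-1}(v')\le120M\rho. \tag{*}$$

**The point $q_j$: restoring the next layer.** Now condition on $W_1,\dots,W_j$ and on $h_{j+1}(x)$. Assume $E_1,\dots,E_j$ and, if $j<n$, part (b) of $E_{j+1}$. Let

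$$U'=\{w\in V_j:\ w\perp\zeta_j,\ w|_{S_j}=0\}.$$

Then $\dim U'\ge D-1-r\ge0.9k$, and $W_{j+1}|_{U'}$ retains its Gaussian law. The cone of $R_{j+1}$ has cost at most $0.505k$, including when $j=n$. Since $\sqrt{0.9}-\sqrt{0.505}>0.1$, Lemma 2 applies with $N=N_j$ and $\Delta=1/10$.

Its conclusion holds for all $\xi$ at once, so we may let $\xi$ be the apex of $R_{j+1}$ minus $W_{j+1}y$. On $E_{j+1}$ the apex has norm at most $2\sigma\rho\sqrt k$; for $j<n$ this uses $\sigma\rho\ge1$. By (∗), $\|\xi\|\le722\sigma\rho\sqrt k$. We obtain $w\in U'$ with

$$W_{j+1}(y+w)\in R_{j+1},\qquad\|w\|\le57760\rho\sqrt k,\qquad N_j(w)\le28880M\rho .$$

Define $q_j\in V_0$ by $L_jq_j=y+w$. This vector agrees with $\zeta_j$ on $S_j$ and has norm at most $58000\rho\sqrt k\le\sqrt k/16$. By (∗), every other coordinate of $L_1q_j,\dots,L_jq_j$ has absolute value at most $29000M\rho\le1/2$. This proves property 2.

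By a union bound, all the events $E_j$ and all $3n$ applications of Lemma 2 succeed with probability at least $1-Cne^{-ck}$, after adjusting the constants. The same argument for $x'$ gives points $p_j',q_j'$.

**The trajectory.** With $q_0=x$ and $q_0'=x'$, take the polygon

$$q_0,\ p_1,\ q_1,\ \dots,\ p_n,\ q_n,\ q_n',\ p_n',\ \dots,\ q_1',\ p_1',\ q_0' .$$

On both $[q_{j-1},p_j]$ and $[p_j,q_j]$, Observation 1 shows that the layers before $j$ stay in state $0$ and that $h_j$ is affine.

On $[q_{j-1},p_j]$, both endpoint values of $h_j$ lie in the convex set $\phi^{-1}(\zeta_j)$. So $z_j=\zeta_j$ throughout, and all deeper layers and the output keep their values at $x$. The neurons in $I_j\setminus S_j$ transition once, on arrival at $p_j$. No other neuron transitions.

On $[p_j,q_j]$, the neurons of layer $j$ outside $S_j$ stay in $[-1,1]$. Those in $S_j$ have constant output and transition once, on arrival at $q_j$. Hence $z_j$ is affine, and $h_{j+1}$ moves affinely from $h_{j+1}(x)$ to a point of $R_{j+1}$. If $j<n$, its coordinates outside $I_{j+1}$ are constant, and those in $I_{j+1}$ stay saturated with the same sign. So $z_{j+1}$ and everything after it are constant. If $j=n$, the output is constant because $R_{n+1}=\{F(x)\}$.

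Thus from $x$ to $q_n$ the output is constant, and each neuron transitions at most once and ends in state $0$. The same holds from $x'$ to $q_n'$. On $[q_n,q_n']$ there are no transitions and $F$ is affine. The polygon is therefore a shortcut with $4n+1$ segments.

**Its length.** Fix a hidden layer $i$. The image of the trajectory in this layer is the polygon

$$\zeta_i,\ L_iq_i,\ L_ip_{i+1},\ \dots,\ L_iq_n,\ L_iq_n',\ \dots,\ L_ip_{i+1}',\ L_iq_i',\ z_i(x').$$

By (a) and properties 1 and 2,

$$\|L_iq_j\|\le2^{-(j-i)}\frac{\sqrt k}{16}\quad(j\ge i),\qquad\|L_ip_j\|\le2^{-(j-1-i)}\frac{\sqrt k}{16}\quad(j>i),$$

and likewise for the primed points. Bounding each edge by the sum of the norms of its endpoints, the total length is at most

$$2\Big(\sqrt k+2\cdot\frac{2\sqrt k}{16}+2\cdot\frac{2\sqrt k}{16}\Big)=3\sqrt k.\qquad∎$$

## C Proofs from Section 2.3

We use Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993). Suppose a class of sets cuts out at most $\mathcal S$ subsets from any $2k$ points, and draw $k$ independent samples from a distribution. With probability at least $1-4\mathcal Se^{-k\varepsilon^2/4}$, every set in the class contains a fraction at least $P-\varepsilon\sqrt P$ of the samples, where $P$ is the probability of that set.

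Throughout this section, $\varepsilon=\sqrt{20/\Lambda}<0.005$.

**Lemma 3.** *(Uniform Counts of Neurons.)* With probability at least $1-1/k$, the following holds for all $j\le d$, all $u,u'\in\mathbb R^m$ and all $\alpha,\alpha'\in\mathbb R$. The fraction of neurons $a$ with $h_{j,a}(u)>\alpha$ and $h_{j,a}(u')<\alpha'$ is at least $P-\varepsilon\sqrt P$, where

$$P=\mathbb P_{w\sim\mathcal N(0,\sigma^2I/k)}\big(\langle w,z_{j-1}(u)\rangle>\alpha,\ \langle w,z_{j-1}(u')\rangle<\alpha'\big).$$

*Proof.* Let $B=\sum_{i\le m}\binom{2k}i\le(2ek/m)^m$. Any $2k$ affine functions on $\mathbb R^m$ have at most $B$ patterns of strict positivity. To see this, choose a witness point for each pattern and subtract a small positive constant from every function. The witnesses then lie in distinct open regions of an arrangement of at most $2k$ hyperplanes, which has at most $B$ regions.

Condition on $W_1,\dots,W_{j-1}$. By induction on the layer, $\mathbb R^m$ splits into at most $B^{j-1}$ sets on each of which $z_{j-1}$ is affine. Given $2k$ vectors $w_i$, the number of positivity patterns of the functions $(u,\alpha)\mapsto\langle w_i,z_{j-1}(u)\rangle-\alpha$ is therefore at most

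$$B^{j-1}\sum_{i\le m+1}\binom{2k}i\le B^{j-1}(2k+1)B\le B^{j+1}.$$

The same bound applies to the condition on $(u',\alpha')$. So we may take $\mathcal S=B^{2j+2}\le B^{4d}\le e^{4k/\Lambda}$.

Apply the deviation inequality to the rows of $W_j$ and sum over $j\le d$. The failure probability is at most $4de^{-k/\Lambda}$. Since $k/\Lambda\ge md\log(2ek/m)\ge d\log(2ek)$, this is at most $1/k$. ∎

**Proof of Theorem 3.** We work on the event of Lemma 3. Since $z_{j-1}(0)=0$, the lemma also covers a single inequality: take $u'=0,\ \alpha'=1$, or $u=0,\ \alpha=-1$.

Call a vector *large* if its norm is at least $\sqrt k/2$. If $z$ is large, the density of $\langle w,z\rangle$ is at most $1/\sigma$. We record three facts for $j\le d$.

- (i) If $z_{j-1}(u)$ is large, a fraction at least $1-2/\sigma-2\varepsilon\ge0.9$ of layer $j$ is saturated at $u$. In particular, $z_j(u)$ is large.
- (ii) If $z_{j-1}(u)$ and $z_{j-1}(u')$ are large and make an angle $\theta$, then $P\ge\theta/(2\pi)-2/\sigma$ for $\alpha=1$, $\alpha'=-1$. This holds because the probability with both thresholds equal to zero is $\theta/(2\pi)$.
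- (iii) If a fraction $f>0$ of layer $j$ has state $+1$ at $u$ and $-1$ at $u'$, then $z_j(u)$ and $z_j(u')$ are at distance at least $2\sqrt{fk}$ and angle at least $2\sqrt f$. For the angle, note that their normalizations differ by at least $2/\sqrt k$ in each such coordinate.

Fix a trajectory as in the theorem, with endpoints $x,x'$, and put $\delta=600/\Lambda$. A *$j$-step* is a closed time interval on which $z_j(x(t))$ stays large and whose two endpoint values of $z_j$ make an angle of at least $\delta$.

If that angle is at least $\theta$, the interval contains $\lfloor\theta/\delta\rfloor$ $j$-steps with disjoint interiors. Indeed, cut it at the first times at which the angle from the initial value reaches $\delta,2\delta,\dots$, and use the triangle inequality.

**The first layer.** If $\|u\|\ge\sqrt k/\sigma$, then $\langle w,u\rangle$ has variance at least one. So a fraction at least $0.317-2\varepsilon\ge0.3$ of layer 1 is saturated at $u$, and $z_1(u)$ is large. There are two cases.

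Suppose $\|x(t)\|>\sqrt k/\sigma$ for all $t$. By (ii) with $\theta\ge1/10$, a fraction at least $0.01$ of layer 1 has state $+1$ at $x$ and $-1$ at $x'$. By (iii), $z_1(x)$ and $z_1(x')$ make an angle of at least $0.2$.

Otherwise, let $u$ be the first point of the trajectory with $\|u\|=\sqrt k/\sigma$. At $u$, at least $0.3k$ neurons of layer 1 are saturated, and at least $(0.38-\varepsilon)k\ge0.3k$ have preactivation in $(-\frac12,\frac12)$. By (i), each of these two groups contains at least $0.2k$ neurons that are saturated at $x$.

Put $\beta=1/\|z_1(x)\|$ and $\beta'=1/\|z_1(u)\|\ge1/\sqrt k$. The normalizations of $z_1(x)$ and $z_1(u)$ differ by at least $\beta'-\beta$ on those neurons of the first group, and by at least $\beta-\beta'/2$ on those of the second. One of these two numbers is at least $\beta'/4$. So the angle between $z_1(x)$ and $z_1(u)$ is at least $\sqrt{0.2}/4>0.1$.

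In both cases there are at least $\lfloor0.1/\delta\rfloor\ge\Lambda/12000$ 1-steps with disjoint interiors.

**Later layers.** Let $2\le j\le d$, and consider a $(j-1)$-step. By (ii), its endpoints have

$$P\ge\frac{\delta}{2\pi}-\frac2\sigma\ge\frac{80}\Lambda=4\varepsilon^2 .$$

So a fraction at least $P-\varepsilon\sqrt P\ge P/2\ge40/\Lambda$ of layer $j$ goes from state $+1$ to state $-1$ during the step. This accounts for at least $80k/\Lambda$ transitions in layer $j$. By (iii), it also accounts for length at least $12\sqrt{k/\Lambda}$ and angle at least $12/\sqrt\Lambda$ in that layer.

By (i), $z_j$ stays large during the step. Hence the step contains at least $\lfloor\sqrt\Lambda/50\rfloor\ge\sqrt\Lambda/100$ $j$-steps with disjoint interiors.

By induction, there are at least $\frac{\Lambda}{12000}(\sqrt\Lambda/100)^{d-2}$ $(d-1)$-steps with disjoint interiors. Multiplying by $12\sqrt{k/\Lambda}$ gives (a), and multiplying by $80k/\Lambda$ gives (b). ∎

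## D Proofs from Section 3

**Proof of Corollary 1.** The restriction of the network to the fixed subspace is a random network with input dimension two. Theorem 3 applies to it with $d=n$ and $\Lambda=\sigma$, which gives (a).

For (b), let $\gamma(t)$ be the shortcut of Appendix B, parametrized piecewise affinely, and let $\lambda(t)=(1-t)x+tx'$. Let $\Pi_1$ be the orthogonal projection onto the row space of $W_1$, and set

$$x(t)=\lambda(t)+\Pi_1\big(\gamma(t)-\lambda(t)\big).$$

This polygon has the same endpoints as $\gamma$ and no more segments. Since $W_1x(t)=W_1\gamma(t)$, it has the same image in every layer.

Put $A=\max(\|x\|,\|x'\|)$. Outside an event of probability $Ce^{-ck}$, we have $\|W_1x\|,\|W_1x'\|\le3\sigma A$, and the least of the $k$ singular values of $W_1$ is at least

$$\frac\sigma{\sqrt k}\Big(\sqrt m-\frac32\sqrt k\Big)\ge\frac\sigma4\sqrt{m/k}.$$

The remaining vertices of $\gamma$ lie in $V_0$. By part (a) of the events $E_j$, they have norm at most $\sqrt k/16\le A$, and their images under $W_1$ have norm at most $3\sigma A$. By convexity, $\|W_1(\gamma(t)-\lambda(t))\|\le6\sigma A$ for all $t$. Dividing by the least singular value gives $\|x(t)-\lambda(t)\|\le24\sqrt{k/m}\,A$. ∎
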